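\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mb}{mb}

\title{Non-Parametric Inference at and beyond\\ the Intrinsic-Dimension Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference in Lipschitz conditional moment models whose covariates have intrinsic dimension $d$. Khosravi, Lewis and Syrgkanis proved that a sub-sampled nearest neighbor estimator is asymptotically normal when its standard error exceeds $n^{-1/(d+2)}$ by a diverging factor. We determine when this factor can be removed, for covariate distributions whose balls of radius $t$ have mass of order $t^d$. Their estimator is asymptotically normal at the exact rate $n^{-1/(d+2)}$, at almost every point, if and only if the distribution is rectifiable. Some estimator is asymptotically normal at this rate, at a typical point, if and only if the distribution gives no mass to purely unrectifiable sets. The second condition allows fractional $d$, and holds whenever one covariate has a density given the others. Under it, a data-driven estimator with stretched neighborhoods is asymptotically normal with standard error $o_P(n^{-1/(d+2)})$ in every fixed model, with no extra smoothness. When it fails, no estimator with error $O_P(n^{-1/(d+2)})$ is even asymptotically median unbiased in all models.
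\end{abstract}

\section{Introduction}

A conditional moment model describes a parameter $\theta(x)\in\R^p$ through the equation
\[
\E[\psi(Z;\theta(x))\mid X=x]=0,
\]
where the score $\psi$ is known and the observation $Z$ contains a covariate $X\in\R^D$. Conditional means, conditional quantiles and heterogeneous treatment effects all have this form. From $n$ independent observations one wants an estimate of $\theta(x)$ and a confidence interval. Their accuracy should reflect the intrinsic dimension $d$ of the law $\mu$ of $X$, which may be much smaller than $D$.

Building on \cite{kpotufe,atw}, Khosravi, Lewis and Syrgkanis \cite{kls} obtained such guarantees for moments that are Lipschitz in $x$. Their estimator averages $k$-nearest neighbor ($k$-NN) weights over sub-samples of size $s$. Its bias is $O(s^{-1/d})$ and its standard error has order $\sqrt{s/n}$. The two balance at $s\asymp n^{d/(d+2)}$, where both have order
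\[
r_n=n^{-1/(d+2)}.
\]
Their normality result \cite[Theorem 5]{kls} excludes this choice, since it requires $s/n^{d/(d+2)}\to\infty$. The resulting intervals are longer than $r_n$ by a diverging factor. Later work keeps this undersmoothing condition \cite{juergens}, or reduces the bias by assuming more derivatives \cite{tdnn}. Intervals of length $O(r_n)$ can be built by allowing for the worst-case bias \cite{ak}, but they need a known Lipschitz constant.

We ask whether the diverging factor is necessary under the Lipschitz assumption alone. The answer is not determined by $d$. It depends on whether $\mu$ can be decomposed along curves. \emph{If it can, asymptotic normality holds with a standard error of smaller order than $r_n$. If it cannot, the diverging factor is necessary for every estimator.}

The argument has four parts. First, we give a linear expansion and a normal approximation for sub-sampled $k$-NN estimators that remain valid when the bias is not negligible (Theorems \ref{thm:linear} and \ref{thm:be}). They recover the rates of \cite{kls} and reduce the question to the bias of a local average of $\theta$.

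Second, we treat the Euclidean estimator of \cite{kls}. For rectifiable $\mu$, its bias is $o(s^{-1/d})$ almost everywhere, so it is asymptotically normal at the exact rate $r_n$, with a data-driven $s$. This covers manifolds, sparse vectors and their mixtures, with arbitrary densities. Conversely, normality at this rate forces $\mu$ to be rectifiable, even if it is required only for affine regression functions (Theorem \ref{thm:euclid}).

Third, we change the neighborhoods. If $\mu$ gives no mass to purely unrectifiable sets, then at almost every point there is a direction along which, at small scales, $\mu$ is translation invariant and $\theta$ is affine. Stretching the neighborhoods by a factor $K$ in that direction reduces the bias to $O((Ks)^{-1/d})$. We choose the direction, $K$ and $s$ from the data, and obtain a centered normal limit with standard error $o_P(r_n)$ (Theorem \ref{thm:adapt}).

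Fourth, we show that this geometric condition is necessary, and that $o_P(r_n)$ cannot be replaced by any prescribed faster rate (Theorem \ref{thm:lower}). The resulting dichotomy is our main result, Theorem \ref{thm:main}.

The limit theorems concern a fixed distribution, with $D$ arbitrary but fixed, and hold at almost every point or at a typical point. They are not uniform over models, so they are consistent with the minimax rate being $r_n$ \cite{kpotufe}.

\paragraph{Structure of the paper.} \S\ref{sec:prelim} defines the estimators and the geometric notions, and \S\ref{sec:ass} lists the assumptions. \S\ref{sec:general} gives the guarantees that hold for any covariate distribution, and \S\ref{sec:main} gives the main results. Related work, examples and the longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

The observations $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d. The support $\X$ of $\mu$ is compact and is rescaled to have diameter at most one. Target points lie in $\X$. We write $\|\cdot\|$ for Euclidean and operator norms, $B(x,t)$ for closed balls, $\cH^d$ for Hausdorff measure and $\Phi$ for the standard normal distribution function. The parameter space $\Theta\subset\R^p$ is compact and convex. Put
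\[
m(z;\theta)=\E[\psi(Z;\theta)\mid X=z],\qquad V(z;\theta)=\Var(\psi(Z;\theta)\mid X=z).
\]

\subsection{Sub-sampled $k$-NN estimation with a stretched norm}

For a unit vector $w$ and $K\ge1$, let $z^\perp=z-\ip zw w$ and
\[
\|z\|_{w,K}^2=\|z^\perp\|^2+K^{-2}\ip zw^2 .
\]
Then $\|z\|/K\le\|z\|_{w,K}\le\|z\|$. Rank the observations by $\|X_i-x\|_{w,K}$, breaking ties by independent uniform marks $\zeta_i\in[0,1]$. Conditioning on the covariates will always include the marks.

Fix $k$ and let $k<s\le n$. Each sub-sample of size $s$ gives weight $1/k$ to its $k$ best-ranked members. Let $\alpha_i=\alpha_i(x)$ be the average weight of observation $i$ over all sub-samples. The observation of rank $l$ receives
\[
\frac1k\binom ns^{-1}\sum_{j=0}^{k-1}\binom{l-1}{j}\binom{n-l}{s-1-j},
\]
so the weights are computed by sorting, and $\sum_i\alpha_i^2$ is a known number.

Put $\delta=s/n$ and let $\Theta_\delta\subset\Theta$ be a $\delta$-net with $O(\delta^{-p})$ points. The estimator is
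\[
\hat\theta(x)\in\arg\min_{\theta\in\Theta_\delta}\|\Psi(\theta)\|,\qquad \Psi(\theta)=\sum_i\alpha_i\psi(Z_i;\theta).
\]
For $K=1$ we call it the \emph{Euclidean estimator}. It is the complete $U$-statistic estimator of \cite{kls}, with the estimating equation solved on a grid. The grid avoids assuming that a root exists. If $\psi$ is Lipschitz in $\theta$, the same proofs apply to the minimizer over $\Theta$.

\subsection{Local intrinsic dimension and rectifiability}

\begin{definition}
Let $d>0$. A point $x$ is \textbf{$d$-regular} if, for some $C_0\ge1$,
\begin{equation}\label{eq:reg}
C_0^{-1}t^d\le\mu(B(x,t))\le C_0t^d\qquad(0<t\le1).
\end{equation}
The measure $\mu$ is \textbf{$d$-regular} if \eqref{eq:reg} holds for all $x\in\X$ with one constant $C_0$.
\end{definition}

The lower bound in \eqref{eq:reg} is the homogeneity condition of \cite{kls}. The upper bound says that $d$ does not overstate the dimension, so that $r_n$ is the right benchmark. A two-sided condition is also used for the minimax lower bound in \cite{kpotufe}.

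\begin{definition}
For an integer $d\ge1$, a measure is \textbf{$d$-rectifiable} if it is absolutely continuous with respect to $\cH^d$ and is concentrated on countably many Lipschitz images of $\R^d$.

A Borel set $E$ is \textbf{purely unrectifiable} if $\cH^1(E\cap\gamma([0,1]))=0$ for every Lipschitz curve $\gamma$. We call $\mu$ \textbf{fibered} if $\mu(E)=0$ for every such set.
\end{definition}

By Lusin approximation of Lipschitz curves, it suffices to test pure unrectifiability on $C^1$ curves with non-vanishing derivative. Rectifiable measures are fibered. For every real $d\ge1$, some $d$-regular measures are fibered and others are not (Appendix \ref{app:ex}).

\section{Assumptions}\label{sec:ass}

The following is assumed throughout. A \emph{model} is a score and a data distribution that satisfy it.

\begin{assumption}\label{ass}
There are $\lambda,L>0$ such that, for all $z\in\X$ and $\theta,\theta'\in\Theta$:
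\begin{enumerate}
\item The Jacobian $M(z;\theta)=\nabla_\theta m(z;\theta)$ has norm at most $L$, is $L$-Lipschitz in $\theta$, and satisfies $\ip e{M(z;\theta)e}\ge\lambda$ for all unit vectors $e$.
\item The functions $m(\cdot;\theta)$ and $V(\cdot;\theta)$ are $L$-Lipschitz.
\item $\|\psi\|\le L$ and $\|\Var(\psi(Z;\theta)-\psi(Z;\theta')\mid X=z)\|\le L\|\theta-\theta'\|$.
\item $m(z;\cdot)$ has a root $\theta(z)$ with $B(\theta(z),\lambda)\subset\Theta$ and $V(z;\theta(z))\succeq\lambda I$.
\end{enumerate}
\end{assumption}

Items 1--3 are the conditions of \cite{kls}, imposed on the whole support, without their bracketing condition. Item 4 excludes boundary points and degenerate variances. Item 1 gives
\begin{equation}\label{eq:mono}
\lambda\|\theta-\theta(z)\|\le\|m(z;\theta)\|\le L\|\theta-\theta(z)\|,
\end{equation}
so $z\mapsto\theta(z)$ is Lipschitz with constant $L_\theta=L/\lambda$.

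Our negative results use only \emph{binary regression}. Let $\cL$ be the set of $1$-Lipschitz functions $f:\X\to[-1/2,1/2]$. Under $P_f$, the response $Y\in\{-1,1\}$ has conditional mean $f(X)$. With $\psi=\theta-Y$ and $\Theta=[-1,1]$, Assumption \ref{ass} holds for $\lambda=1/2$ and $L=2$, and $\theta(x)=f(x)$.

\section{Guarantees for sub-sampled estimators}\label{sec:general}

Fix $x$, $w$ and $K$. Define the bias and the shrinkage by
\[
b_s(x)=\E\Big[\sum_i\alpha_i\theta(X_i)\Big]-\theta(x),\qquad
\epsilon(s)=\Big(\E\sum_i\alpha_i\|X_i-x\|^3\Big)^{1/3}.
\]
Neither depends on $n$, and $\|b_s(x)\|\le L_\theta\,\epsilon(s)$. The results of this section are proved in Appendix \ref{app:general}.

\begin{lemma}[Weights and shrinkage]\label{lem:weights}
We have $\alpha_i\le\delta$ and $\delta/(8k)\le\sum_i\alpha_i^2\le\delta$. If the lower bound in \eqref{eq:reg} holds at $x$, then $\epsilon(s)\le CKs^{-1/d}$, where $C$ depends only on $k,d,C_0$.
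\end{lemma}

Write $M(z)=M(z;\theta(z))$ and $\xi_i=-M(X_i)^{-1}\psi(Z_i;\theta(X_i))$. Fix a unit vector $\beta\in\R^p$ and put
\[
\sigma_\beta^2(z)=\Var(\ip\beta{\xi_1}\mid X_1=z),\qquad
\sigma_{n,s}^2(x)=\sigma_\beta^2(x)\sum_i\alpha_i^2\asymp\frac sn,\qquad
\eta=\epsilon(s)+\sqrt{\delta\log(e/\delta)}.
\]
In the next two theorems, $C$ depends only on $k,p,\lambda,L$ and $\Theta$.

\begin{theorem}[Linear expansion]\label{thm:linear}
We have
\[
\hat\theta(x)-\theta(x)=b_s(x)+\sum_i\alpha_i\xi_i+R,\qquad \E\|R\|^2\le C\eta^3 .
\]
\end{theorem}

\begin{theorem}[Normal approximation]\label{thm:be}
We have
\[
\sup_t\Big|\Pr\big[\ip\beta{\hat\theta(x)-\theta(x)-b_s(x)}\le t\,\sigma_{n,s}(x)\big]-\Phi(t)\Big|\le C\eta\,\delta^{-1/3}.
\]
If $b_s(x)$ is omitted on the left, the bound increases by at most $C\|b_s(x)\|\delta^{-1/2}$.
\end{theorem}

Take $K=1$ and assume only the lower bound in \eqref{eq:reg}. Then the root mean squared error is $O(s^{-1/d}+\sqrt{s/n})$, and normality holds when $n^{d/(d+2)}\ll s\ll n$. These are the rates of \cite[Theorems 3 and 5]{kls}, without the iterated logarithm in the error. The term $\eta\delta^{-1/3}$ vanishes on the wider range $n^{d/(d+3)}\ll s\ll n$. So the bias is the only obstacle to using a smaller $s$.

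\section{Main theorem: normality at and beyond the rate $r_n$}\label{sec:main}

\subsection{Bias of the $k$-NN estimator}

The bound $\|b_s(x)\|\le L_\theta\epsilon(s)$ ignores cancellation between neighbors. The next two lemmas, proved in Appendix \ref{app:bias}, describe when cancellation occurs.

\begin{lemma}[Euclidean neighborhoods]\label{lem:euclid}
Let $K=1$.
\begin{enumerate}
\item[(i)] Suppose $\mu=\sum_{d=1}^D\mu^{(d)}$, where $\mu^{(d)}$ is $d$-rectifiable. In every model, $\mu^{(d)}$-almost every $x$ is $d$-regular and satisfies $b_s(x)=o(s^{-1/d})$.
\item[(ii)] Suppose $\mu$ is $d$-regular, and that $b_s(x)=o(s^{-1/d})$ almost everywhere for every affine $f\in\cL$. Then $d$ is an integer and $\mu$ is $d$-rectifiable.
\end{enumerate}
\end{lemma}

\begin{lemma}[Stretched neighborhoods]\label{lem:stretch}
Let $\mu$ be fibered. There is a Borel field of unit vectors $v(x)$, depending only on $\mu$, with the following property. In every model, for almost every $d$-regular $x$, all $K\ge1$ and all unit vectors $w$ with $\|w-v(x)\|\le1/(2K^2)$, the bias for the norm $\|\cdot\|_{w,K}$ satisfies
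\[
\limsup_{s\to\infty}s^{1/d}\|b_s(x)\|\le CK^{-1/d}.
\]
Here $C$ depends only on $k,d,L_\theta$ and the constant $C_0$ at $x$.
\end{lemma}

\subsection{Asymptotic normality of the Euclidean estimator}

The unknown $d$ will enter our procedures only through the radius
\[
\hat r(x)=\min\big\{t>0:\ t^2\,\#\{i:\|X_i-x\|\le t\}\ge1\big\}.
\]
Suppose $x$ is $d$-regular and $\hat r(x)$ is computed from a sample of size proportional to $n$. Chebyshev's inequality for the counts at radii $cr_n$ and $Cr_n$ gives, for suitable $c,C>0$,
\begin{equation}\label{eq:rhat}
\Pr[cr_n\le\hat r(x)\le Cr_n]\to1 ,
\end{equation}
uniformly over points with the same $C_0$. Data-driven sub-sample sizes are always truncated to the admissible range.

\begin{theorem}[Normality at the exact rate]\label{thm:euclid}
Consider the Euclidean estimator and the statement
\begin{equation}\label{eq:clt}
\frac{\ip\beta{\hat\theta(x)-\theta(x)}}{\sigma_{n,s}(x)}\to_d\mathsf N(0,1).
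\end{equation}
\begin{enumerate}
\item[(i)] Let $\mu$ be as in Lemma \ref{lem:euclid}(i). In every model and for $\mu^{(d)}$-almost every $x$, \eqref{eq:clt} holds whenever $s=o(n)$ and $\liminf s/n^{d/(d+2)}>0$. It also holds for $s=\lceil n\hat r(x)^2\rceil$, with $\hat r(x)$ computed from an independent sample of size $n$. For this choice, $\sigma_{n,s}(x)\asymp r_n$ with probability tending to one.
\item[(ii)] Let $\mu$ be $d$-regular and $s=\lceil n^{d/(d+2)}\rceil$. If \eqref{eq:clt} holds almost everywhere for every affine $f\in\cL$, then $d$ is an integer and $\mu$ is $d$-rectifiable.
\end{enumerate}
\end{theorem}

\begin{proof}
In the stated range $\epsilon(s)=O(s^{-1/d})=O(\sqrt\delta)$, so $\eta\delta^{-1/3}\to0$. By Theorem \ref{thm:be}, \eqref{eq:clt} is then equivalent to $\ip\beta{b_s(x)}=o(\sqrt\delta)$. Lemma \ref{lem:euclid}(i) gives (i) for every deterministic sequence. The convergence is therefore uniform over $c^2nr_n^2\le s\le C^2nr_n^2+1$, and \eqref{eq:rhat} gives the data-driven case. In (ii), $\sqrt\delta\asymp s^{-1/d}$ and $s$ takes every large integer value, so Lemma \ref{lem:euclid}(ii) applies.
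\end{proof}

\subsection{Adaptive choice of the norm and of $s$}

From now on we evaluate estimators at a typical point. The symbols $O_P$ and $o_P$ refer to the joint law of the data and an independent target $x\sim\mu$.

\begin{definition}\label{def:an}
An estimator $\hat\theta_n$ is \textbf{asymptotically normal at a typical point}, with a possibly random standard error $\hat\sigma_n(x)>0$, if
\[
\int\sup_t\Big|\Pr\big[\ip\beta{\hat\theta_n(x)-\theta(x)}\le t\,\hat\sigma_n(x)\big]-\Phi(t)\Big|\,\mu(dx)\to0 .
\]
\end{definition}

The probability is computed with $x$ fixed, so coverage errors at different points cannot cancel. Normal intervals have nearly nominal coverage at each point outside a set of vanishing mass.

Consider the unit vector fields that are constant on each of finitely many dyadic cubes and on the complement of their union, with values in a fixed countable dense subset of the sphere. This family is countable, and it approximates every Borel unit field in $\mu$-measure, for every $\mu$. List all pairs of such a field and a positive integer as $(w_j,K_j)_{j\ge1}$, with $K_j\le j$. Let $\hat\theta^{j}_s(x)$ be the estimator that uses the norm $\|\cdot\|_{w_j(x),K_j}$, and let $b^j_s(x)$ be its bias.

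\begin{algo}[Stretched sub-sampled $k$-NN]\label{alg}
Split the sample into folds $I_0,\dots,I_6$ of size $N=\lfloor n/7\rfloor$.
\begin{enumerate}
\item \textbf{Scale.} Let $\hat r$ be the radius $\hat r(\cdot)$ at the first covariate of $I_0$, computed from the rest of $I_0$. Put $s_a=\lceil n\hat r^2/a\rceil$ for integers $a\ge1$.
\item \textbf{Pilot.} Let $\tilde\theta$ be the Euclidean estimator with sub-sample size $\lceil n\hat r^2e^{\sqrt{\log n}}\rceil$.
\item \textbf{Squared bias.} For $1\le a,j\le\log n$, let $\Delta_1=\hat\theta^j_{s_a}-\tilde\theta$, with the two terms computed on $I_1$ and $I_2$. Let $\Delta_2$ be the same difference computed on $I_3$ and $I_4$. Put
\[
\hat Q_{a,j}=\frac1N\sum_{i\in I_5}\ip{\Delta_1(X_i)}{\Delta_2(X_i)}.
\]
\item \textbf{Selection.} Accept $(a,j)$ if $\hat Q_{a,j}\le\hat r^2/a^2$. Let $(\hat a,\hat\jmath)$ be an accepted pair with the largest $a$, or $(1,1)$ if there is none.
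\item \textbf{Estimation.} Return $\hat\theta^{\hat\jmath}_{\hat s}$ computed on $I_6$, where $\hat s=s_{\hat a}$.
\end{enumerate}
\end{algo}

At level $a$ the variance has order $\hat r^2/a$, and acceptance certifies that the mean squared bias is smaller by a further factor $a$. The algorithm does not use $d$, $C_0$, $L$ or the field $v$. It is designed to show what is attainable, and we make no claim about its performance in small samples. The next theorem is proved in Appendix \ref{app:adapt}.

\begin{theorem}[Normality beyond the rate $r_n$]\label{thm:adapt}
Let $\mu$ be $d$-regular and fibered. In every model, the output of Algorithm \ref{alg} is asymptotically normal at a typical point, with standard error $\sigma_{N,\hat s}(x)=o_P(r_n)$.
\end{theorem}

\paragraph{Plug-in confidence intervals.} The only unknown in $\sigma_{N,\hat s}(x)$ is $\sigma_\beta(x)$. As in \cite{kls}, any consistent estimate may be substituted for it. The usual normal intervals then have length $o_P(r_n)$.

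\subsection{Lower bounds and the dichotomy}

In this subsection an estimator is any sequence of jointly measurable functions of the data and $x$. It may be randomized and may depend on $\mu$. In binary regression, its median bias is
\[
\mb_n(f)=\int\Big(\max\big\{P_f[\hat\theta_n(x)<f(x)],\,P_f[\hat\theta_n(x)>f(x)]\big\}-\tfrac12\Big)_+\mu(dx).
\]

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose $\mu$ gives positive mass to a purely unrectifiable set of $d$-regular points. Then no estimator satisfies both $\hat\theta_n(x)-f(x)=O_P(r_n)$ and $\mb_n(f)\to0$ for every $f\in\cL$.
\item[(ii)] Suppose the $d$-regular points have positive mass, and let $0<r_n'=o(r_n)$. Then no estimator satisfies $\hat\theta_n(x)-f(x)=O_P(r_n')$ for every $f\in\cL$.
\end{enumerate}
\end{theorem}

No uniformity in $f$ is assumed, so each estimator fails at a single function that does not depend on $n$. The proof is in Appendix \ref{app:lower}.

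\begin{theorem}[Main theorem]\label{thm:main}
Let $\mu$ be $d$-regular, for any real $d>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\mu$ is fibered.
\item[(b)] In every model with covariate law $\mu$, Algorithm \ref{alg} is asymptotically normal at a typical point with standard error $o_P(n^{-1/(d+2)})$.
\item[(c)] Some estimator has error $o_P(n^{-1/(d+2)})$ for every $f\in\cL$.
\item[(d)] Some estimator is asymptotically normal at a typical point with standard error $O_P(n^{-1/(d+2)})$ for every $f\in\cL$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:adapt} shows that (a) implies (b). Applying (b) to binary regression gives (c). Adding independent $\mathsf N(0,r_n^2)$ noise to the estimator in (c) gives (d). An estimator as in (d) has error $O_P(r_n)$, and taking $t=0$ in Definition \ref{def:an} gives $\mb_n(f)\to0$. So (d) implies (a) by Theorem \ref{thm:lower}(i).
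\end{proof}

\appendix

\section{Related work}

Averaged nearest neighbor weights were studied in \cite{steele,bcg}, and adaptation to intrinsic dimension in \cite{bl,kpotufe}. The closest work is \cite{kls}, whose model and estimator we use. Demirkaya et al.\ \cite{tdnn} cancel the leading bias by combining two sub-sample sizes. They obtain faster rates, assuming that the regression function and the covariate density have four derivatives. Ritzwoller and Syrgkanis \cite{rs} sharpen the analysis of the stochastic term and obtain simultaneous intervals. Juergens \cite{juergens} allows nuisance functions fitted on the full sample, and for Lipschitz moments imposes the same undersmoothing condition as \cite{kls}.

For inference that is uniform over a smoothness class, limits on interval length are known \cite{low,ak}, and Pfanzagl \cite{pfanzagl} ruled out uniformly attained centered normal limits at optimal non-parametric rates. For a fixed function, Brown, Low and Zhao \cite{blz} showed that minimax rates can sometimes be beaten at every member of a class. Antos, Gy\"orfi and Kohler \cite{agk} proved individual lower bounds, of which Theorem \ref{thm:lower}(ii) is a version for general designs. To our knowledge, the geometric characterizations in Theorems \ref{thm:euclid} and \ref{thm:main} are new.

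Several tools come from elsewhere. Locally elongated neighborhoods appear in \cite{ht}. Calibrating inference by estimating a squared distance follows \cite{rv}, and coverage at most points is studied in \cite{clm}. Analyticity is used to rule out quantile-unbiased estimators in \cite{hp}. The decomposition of a measure along curves through Rainwater's lemma, and its link to directional differentiability, are from Alberti and Marchese \cite{am}. The moment argument in Lemma \ref{lem:euclid}(ii) is that of Mattila and Preiss \cite{mp}. Lemma \ref{lem:flat} is a simple form of the flattening constructions in \cite{bate,agpp}. We include proofs of the forms we need.

\section{Examples}\label{app:ex}

\begin{example}[Manifolds, sparse data and mixtures]
A distribution with any density on countably many $d$-dimensional $C^1$ submanifolds is $d$-rectifiable. This includes $d$-sparse vectors whose non-zero entries have a density. Products and mixtures of such distributions satisfy the hypothesis of Theorem \ref{thm:euclid}(i). They are fibered, by Fubini's theorem in charts.
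\end{example}

\begin{example}[One continuous covariate]\label{ex:cont}
Suppose one coordinate of $X$ has a density conditionally on the others. A purely unrectifiable set meets each line parallel to that axis in a null set, so $\mu$ is fibered. The law of the other coordinates is arbitrary.
\end{example}

\begin{example}[Equal dimension, different behavior]
For $0<a<1$, let $\mathfrak c_a$ be the natural measure on a self-similar Cantor subset of $[0,1]$ of dimension $a$. After rescaling, $\mathfrak c_a^{\otimes q}$ is $qa$-regular. Its support is purely unrectifiable, because a $C^1$ curve with non-vanishing derivative is locally parametrized by one coordinate, and the Cantor set has zero length. So statements (a)--(d) can fail in every dimension $d>0$. By Example \ref{ex:cont}, they hold for Lebesgue measure on $[0,1]$ and for its product with $\mathfrak c_a^{\otimes q}$. This gives every dimension $d\ge1$.
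\end{example}

\section{Proofs of Section \ref{sec:general}}\label{app:general}

Write $\|\cdot\|_*=\|\cdot\|_{w,K}$. Among $s$ independent covariates, let $T$ be the $\|\cdot\|_*$-distance from $x$ to the one of rank $k+1$. A binomial variable $S$ satisfies $\Pr[S\le k]\le2^k\E2^{-S}$, so
\begin{equation}\label{eq:T}
\Pr[T>t]\le2^k\exp\big(-s\,\mu\{z:\|z-x\|_*\le t\}/2\big).
\end{equation}

\subsection{Proof of Lemma \ref{lem:weights}}
Each observation belongs to a fraction $\delta$ of the sub-samples, so $\alpha_i\le\delta$ and $\sum\alpha_i^2\le\delta$. The $j$th smallest element of a random $s$-subset of $\{1,\dots,n\}$ has mean $j(n+1)/(s+1)\le j/\delta$. By Markov's inequality, at least half of the weight lies on ranks at most $2k/\delta$. Cauchy--Schwarz then gives $\sum\alpha_i^2\ge\delta/(8k)$. Finally, $\epsilon(s)^3\le K^3\E T^3$ and $T\le1$. For $t\le1$ the mass in \eqref{eq:T} is at least $t^d/C_0$, and integration gives $\E T^3\le Cs^{-3/d}$. \qed

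\subsection{Proof of Theorem \ref{thm:linear}}

\paragraph{Regularity in the covariate.} Compare the difference quotients of $m(z;\cdot)$ and $m(x;\cdot)$ at $\theta(x)$, with step $t\le\lambda$. This gives
\[
\|M(z;\theta(x))-M(x)\|\le2L\|z-x\|/t+Lt.
\]
Taking $t=\lambda\|z-x\|^{1/2}$ shows that $M(\cdot)$ is $1/2$-H\"older. So is its inverse, since $\|M(z)^{-1}\|\le1/\lambda$. A Taylor expansion around $\theta(z)$ now yields
\begin{equation}\label{eq:taylor}
\|m(z;\theta)-M(x)(\theta-\theta(z))\|\le C\big(\|\theta-\theta(x)\|+\|z-x\|\big)^{3/2}.
\end{equation}

\paragraph{Concentration.} Condition on the covariates. Put
\[
\rho=\Big(\sum_i\alpha_i\|X_i-x\|^3\Big)^{1/3},\qquad a=\rho+\sqrt{\delta\log(e/\delta)}\le2 .
\]
Let $\psi_i=\psi(Z_i;\theta(X_i))$, $\bar\psi=\sum\alpha_i\psi_i$ and $\bar\theta=\sum\alpha_i\theta(X_i)$. Define $W$ by
\[
\Psi(\theta)=\bar\psi+\sum_i\alpha_im(X_i;\theta)+W(\theta).
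\]
Both $\bar\psi$ and $W(\theta)$ are sums of independent centered terms bounded by $C\delta$. Their total variances are at most $C\delta$ and $C\delta(\|\theta-\theta(x)\|+\rho)$, the latter by item 3 of Assumption \ref{ass}. Bernstein's inequality and a union bound over $\Theta_\delta$ show that, with probability at least $1-\delta^2$,
\begin{equation}\label{eq:bern}
\|\bar\psi\|\le Ca,\qquad\|W(\theta)\|\le Ca\,(\|\theta-\theta(x)\|+a)^{1/2}\quad\text{for all }\theta\in\Theta_\delta .
\end{equation}

\paragraph{Linearization.} On this event, $\|\Psi(\theta)-m(x;\theta)\|\le Ca$ on the net. The net point nearest to $\theta(x)$ therefore has $\|\Psi\|\le Ca$, and \eqref{eq:mono} gives $\|\hat\theta(x)-\theta(x)\|\le Ca$.

Let $\theta^\circ=\bar\theta-M(x)^{-1}\bar\psi$, so that $\|\theta^\circ-\theta(x)\|\le C'a$. By \eqref{eq:taylor} and \eqref{eq:bern}, every net point within $O(a)$ of $\theta(x)$ satisfies
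\[
\Psi(\theta)=M(x)(\theta-\theta^\circ)+O(a^{3/2}).
\]
If $C'a\le\lambda$, then $\theta^\circ\in\Theta$. Since $\delta\le a^2$, the net point nearest to $\theta^\circ$ has $\|\Psi\|\le Ca^{3/2}$. Hence so does $\hat\theta(x)$, and $\|\hat\theta(x)-\theta^\circ\|\le Ca^{3/2}$. If $C'a>\lambda$, the same bound holds because $\hat\theta(x)$ and $\theta^\circ$ are always bounded. The failure event contributes at most $C\delta^2$ to the second moment. Thus $\E\|\hat\theta(x)-\theta^\circ\|^2\le C\E a^3\le C\eta^3$.

It remains to bound
\[
\theta^\circ-\theta(x)-b_s(x)-\sum_i\alpha_i\xi_i=(\bar\theta-\E\bar\theta)+\sum_i\alpha_i\big(M(X_i)^{-1}-M(x)^{-1}\big)\psi_i .
\]
The variance of a $U$-statistic of order $s$ is at most $s/n$ times the variance of its kernel \cite{hoeffding}. So the first term has second moment at most $C\delta\epsilon(s)^2$. The second is conditionally centered and has second moment at most $C\delta\epsilon(s)$. Both are at most $C\eta^3$. \qed

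\subsection{Proof of Theorem \ref{thm:be}}
Item 3 and Cauchy--Schwarz give $\|V(z;\theta)-V(z;\theta')\|\le C\|\theta-\theta'\|^{1/2}$. Hence $\sigma_\beta^2(\cdot)$ is $1/2$-H\"older. It is also bounded above and away from zero.

Given the covariates, $S=\sum\alpha_i\ip\beta{\xi_i}$ is a sum of independent centered terms bounded by $C\delta$. Its variance has order $\delta$ and equals $\sigma_{n,s}^2(x)(1+O(\rho^{1/2}))$. By the Berry--Esseen theorem and averaging, $S/\sigma_{n,s}(x)$ is within Kolmogorov distance $C(\sqrt\delta+\sqrt{\epsilon(s)})$ of $\Phi$. This is at most $C\eta\delta^{-1/3}$, because $\eta\ge\sqrt\delta$. By Chebyshev's inequality, adding $R$ increases the distance by at most $u+C\eta^3/(u^2\delta)$ for any $u>0$. Take $u=\eta\delta^{-1/3}$. The last claim holds because $\Phi$ is Lipschitz. \qed

\section{Proofs of Lemmas \ref{lem:euclid} and \ref{lem:stretch}}\label{app:bias}

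\subsection{From blow-ups to bias}
Extend $\theta$ to an $L_\theta$-Lipschitz map on $\R^D$ by Kirszbraun's theorem. Let
\[
G_t(z)=\big(z-x,\ \theta(z)-\theta(x)\big)/t,
\]
and let $\bar\mu_t$ be the image of $t^{-d}\mu$ under $G_t$. These measures live on the closed cone $\{(z,y):\|y\|\le L_\theta\|z\|\}$. If $x$ is $d$-regular, every sequence $t\to0$ has a subsequence along which $\bar\mu_t$ converges vaguely. We call the limits \emph{blow-ups}. Each blow-up gives mass at least $R^d/C_0$ to $\{\|z\|\le R\}$.

\begin{lemma}\label{lem:blow}
Let $x$ be $d$-regular. Suppose that for every blow-up, the set $\{\|z\|_*=1\}$ is null, the set $\{\|z\|_*<1\}$ has mass at least $m_0>0$, and the mean of $y$ over the latter set has norm at most $y_0$. Then $\limsup_s s^{1/d}\|b_s(x)\|\le Cy_0m_0^{-1/d}$, where $C$ depends only on $k$ and $d$.
\end{lemma}

\begin{proof}
Let $a(t,\zeta)$ be the mean of $\theta(z)-\theta(x)$ under the probability measure proportional to
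\[
\big(1\{\|z-x\|_*<t\}+\zeta\,1\{\|z-x\|_*=t\}\big)\,\mu(dz).
\]
Given the distance $T$ and the mark $\zeta$ of the point of rank $k+1$, the $k$ better points, in random order, are independent draws from this measure. Hence
\begin{equation}\label{eq:rep}
b_s(x)=\E\,a(T,\zeta).
\end{equation}
Along a sequence defining a blow-up, $a(t,\zeta)/t$ converges to the mean in the hypothesis, uniformly in $\zeta$, because the boundary is null. The masses converge too. By compactness, for each $y_1>y_0$ there is $t_0>0$ such that
\[
\|a(t,\zeta)\|\le y_1t,\qquad\mu\{\|z-x\|_*\le t\}\ge m_0t^d/2\qquad(t\le t_0).
\]
By \eqref{eq:T},
\[
\|b_s(x)\|\le2^ky_1\int_0^\infty e^{-sm_0t^d/4}\,dt+2^kL_\theta e^{-sm_0t_0^d/4}.
\]
Multiply by $s^{1/d}$, let $s\to\infty$, and then let $y_1\downarrow y_0$.
\end{proof}

We will use the Besicovitch differentiation theorem \cite[Theorem 2.22 and Corollary 2.23]{afp} in the following form. Let $\nu=\varrho\mu+\nu^\perp$ be the Lebesgue decomposition of a finite measure. For $\mu$-almost every $x$, $\nu(B(x,t))/\mu(B(x,t))\to\varrho(x)$ and $\nu^\perp(B(x,t))=o(\mu(B(x,t)))$. Also, $\mu$-almost every point is a Lebesgue point of any given function in $L^1(\mu)$.

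\subsection{Proof of Lemma \ref{lem:euclid}(i)}
A finite $d$-rectifiable measure has an approximate tangent plane almost everywhere. That is, its dilations by $1/t$, multiplied by $t^{-d}$, converge vaguely to $c\,\cH^d|_H$ for a $d$-dimensional subspace $H$ and some $0<c<\infty$ \cite[Theorem 2.83]{afp}.

The map $z\mapsto(z,\theta(z))$ is bi-Lipschitz, so this applies to the image of $\mu^{(d)}$. The other components are singular to $\mu^{(d)}$, and so contribute $o(t^d)$ to $\mu(B(x,t))$ at $\mu^{(d)}$-almost every $x$. At such points $\bar\mu_t\to c\,\cH^d|_H$, with $H$ inside the cone. Thus $x$ is $d$-regular, and $\{\|z\|=1\}$ is null for the limit. The set $H\cap\{\|z\|<1\}$ is symmetric about the origin, so Lemma \ref{lem:blow} applies with $y_0=0$. \qed

\subsection{Proof of Lemma \ref{lem:stretch}}

\paragraph{Step 1: families of curves.} Rainwater's lemma \cite[Lemma 9.4.3]{rudin} states the following. If a finite measure on a compact metric space is singular to every member of a weakly compact convex set of probability measures, then it is concentrated on one Borel set that is null for all of them.

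Let $\mathcal B$ be a closed ball containing $\X$ in its interior. For a signed coordinate vector $e$ and an integer $l\ge1$, let $\Gamma_{e,l}$ be the set of $1$-Lipschitz curves $\gamma:[0,1]\to\mathcal B$ with $\ip{\gamma'}e\ge1/l$ almost everywhere. This set is compact in the uniform norm. For a probability measure $\Pi$ on it, let $\nu_\Pi$ be the law of $\gamma(u)$, where $\gamma\sim\Pi$ and $u$ is independent and uniform on $[0,1]$. For fixed $(e,l)$, the measures $\nu_\Pi$ form a weakly compact convex set.

Suppose that $\mu(F)>0$ and that $\mu|_F$ is singular to every $\nu_\Pi$, for all $(e,l)$. Apply Rainwater's lemma to each of these countably many families and intersect the resulting sets. This gives a Borel set $F'\subset\X$ with $\mu(F')>0$ such that $\gamma^{-1}(F')$ is null for every $\gamma$ in every $\Gamma_{e,l}$. Near any time at which it visits $\X$, a $C^1$ curve with non-vanishing derivative is an affine reparametrization of such a $\gamma$. So $F'$ is purely unrectifiable, which is impossible because $\mu$ is fibered.

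Hence every set of positive mass has a subset of positive mass on which $\mu\ll\nu_\Pi$ for some $\Pi$. By exhaustion, countably many disjoint Borel sets of this kind cover $\mu$-almost all of $\X$. Fix one of them, $F$, with its measure $\nu=\nu_\Pi$. Take bounded Borel versions of
\[
\tau(z)=\E[\gamma'(u)\mid\gamma(u)=z],\qquad g(z)=\E[(\theta\circ\gamma)'(u)\mid\gamma(u)=z],
\]
with $\ip\tau e\ge1/l$. Define $v=\tau/\|\tau\|$ on $F$. This field does not depend on the model.

\paragraph{Step 2: blow-ups are translation invariant.} Let $\nu_{\rm end}$ be the sum of the laws of $\gamma(0)$ and $\gamma(1)$. For $\varphi\in C_c^1(\R^{D+p})$, integrate the derivative of $u\mapsto\varphi(G_t(\gamma(u)))$ over $u$ and $\gamma$. This gives
\begin{equation}\label{eq:flow}
\Big|\int\ip{\nabla\varphi(G_t(z))}{(\tau,g)(z)}\,\nu(dz)\Big|\le t\int|\varphi(G_t(z))|\,\nu_{\rm end}(dz).
\end{equation}
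Write $\nu=\varrho\mu+\nu^\perp$. Since $\mu|_F\ll\nu$, we have $\varrho>0$ almost everywhere on $F$. Almost every $d$-regular $x\in F$ is a Lebesgue point of $\varrho\cdot(\tau,g)$ and satisfies $\nu^\perp(B(x,t))=o(t^d)$ and $\nu_{\rm end}(B(x,t))=O(t^d)$. Fix such a point. Dividing \eqref{eq:flow} by $t^d$ and passing to any blow-up $\bar\mu$ gives
\[
\int\ip{\nabla\varphi}{(\tau,g)(x)}\,d\bar\mu=0\qquad\text{for all }\varphi .
\]
So $\bar\mu$ is invariant under translations along $(\tau,g)(x)$. It is therefore a mixture of Lebesgue measures on lines with this direction. These lines lie in its support, and hence in the cone.

\paragraph{Step 3: averaging along chords.} Write $v=v(x)$. The assumption on $w$ gives
\[
\|v^\perp\|\le1/(2K^2),\qquad\ip vw\ge1/2,\qquad\|v\|_*\le\sqrt2/K.
\]
Each line meets $\{\|z\|_*=1\}$ in at most two points, so this set is null. If a line meets $\{\|z\|_*<1\}$, it does so in a chord, and the mean of $y$ over the chord is its value at the midpoint. The $z$-coordinate $z_0$ of the midpoint is orthogonal to $v$ in the inner product of $\|\cdot\|_*$:
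\[
\ip{z_0^\perp}{v^\perp}+K^{-2}\ip{z_0}w\ip vw=0 .
\]
Since $\|z_0^\perp\|\le1$, we get $|\ip{z_0}w|\le1$ and $\|z_0\|\le\sqrt2$. The midpoint lies in the cone, so we may take $y_0=\sqrt2L_\theta$ in Lemma \ref{lem:blow}, whatever the value of $K$.

For integers $|j|\le K/3$, the sets $\{\|z-jv\|\le1/3\}$ are disjoint and contained in $\{\|z\|_*<1\}$. There are at least $K/3$ of them, and by invariance each has mass at least $3^{-d}/C_0$. So we may take $m_0=3^{-d-1}K/C_0$, and Lemma \ref{lem:blow} gives the result. \qed

\subsection{Proof of Lemma \ref{lem:euclid}(ii)}

\paragraph{Step 1: small balls are nearly centered.} Let $c_s(x)=\E\sum\alpha_i(X_i-x)$. The hypothesis, applied to rescaled coordinate functions, gives $c_s(x)=o(s^{-1/d})$ almost everywhere. Fix such an $x$. For a covariate $X$ with mark $\zeta$, the variable
\[
U_X=\mu\{z:\|z-x\|<\|X-x\|\}+\zeta\,\mu\{z:\|z-x\|=\|X-x\|\}
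\]
is uniform, and $\|X-x\|^d\le C_0U_X$. Put $\Lambda(u)=\E[(X-x)1\{U_X\le u\}]$. Then $\Lambda(0)=0$ and $\|\Lambda(u)-\Lambda(u')\|\le C\max(u,u')^{1/d}|u-u'|$. As in \eqref{eq:rep},
\[
c_s(x)=\E[\Lambda(U)/U],\qquad U\sim\mathrm{Beta}(k+1,s-k).
\]
Take any $u_j\to0$. Along a subsequence, the functions $y\mapsto u_j^{-1-1/d}\Lambda(u_jy)$ converge locally uniformly to a limit $\Lambda_\infty$, and all are bounded by $Cy^{1+1/d}$. For $\kappa>0$ and $s=\lfloor\kappa/u_j\rfloor$, the variable $U/u_j$ converges to a gamma law with shape $k+1$ and rate $\kappa$, and each of its moments stays bounded. Since $u_j^{-1/d}c_s(x)\to0$,
\[
\int_0^\infty\Lambda_\infty(y)\,y^{k-1}e^{-\kappa y}\,dy=0\qquad\text{for all }\kappa>0 .
\]
Uniqueness of Laplace transforms gives $\Lambda_\infty=0$. Hence $\Lambda(u)=o(u^{1+1/d})$, and
\[
\int_{B(x,t)}(z-x)\,\mu(dz)=\Lambda\big(\mu(B(x,t))\big)=o(t^{d+1}).
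\]
A Gaussian weight is a mixture of indicators of balls, so dominated convergence gives
\[
J_t(x):=t^{-d-1}\int(z-x)e^{-\|z-x\|^2/(2t^2)}\mu(dz)\to0\qquad(t\to0).
\]

\paragraph{Step 2: tangent measures are balanced.} By Egorov's theorem, $J_t\to0$ uniformly on sets $F$ of mass arbitrarily close to one. Let $x$ be a $\mu$-density point of such a set, and let $\nu$ be a vague limit of $t_j^{-d}\mu(x+t_j\,\cdot)$ with $t_j\to0$. Then $\nu(B(y,R))\le CR^d$ for all $y$ and $R$, and $\nu(B(0,R))\ge R^d/C_0$. For $y\in\supp\nu$, the density property provides $x_j\in F$ with $(x_j-x)/t_j\to y$. Passing to the limit in $J_{Rt_j}(x_j)$, with the tails controlled by the growth bound, gives
\begin{equation}\label{eq:sym}
\int(z-y)e^{-\|z-y\|^2/(2R^2)}\nu(dz)=0\qquad(y\in\supp\nu,\ R>0).
\end{equation}

\paragraph{Step 3: tangent measures are flat.} Let $I(R)=\int e^{-\|z\|^2/(2R^2)}\nu(dz)\asymp R^d$. Let $W_R$ have the law of $z/R$ under $e^{-\|z\|^2/(2R^2)}\nu(dz)/I(R)$. These variables have uniformly sub-Gaussian tails. Equation \eqref{eq:sym} reads
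\[
\E\big[(W_R-y/R)\,e^{\ip{W_R}y/R}\big]=0.
\]
Taking $y=0$ gives $\E W_R=0$. For other $y\in\supp\nu$, expanding the exponential gives $\E[W_RW_R^\top]y=y+O(1/R)$ as $R\to\infty$. Let $H$ be the linear span of $\supp\nu$. Since $W_R\in H$,
\[
RI'(R)/I(R)=\E\|W_R\|^2\to\dim H .
\]
As $I(R)\asymp R^d$, this forces $d=\dim H$.

The growth bound now shows that $\nu$ has a bounded density on $H$, so its support has positive Lebesgue measure in $H$. By \eqref{eq:sym}, each Gaussian smoothing of $\nu$ on $H$ has zero gradient on this support. The gradient is real analytic, so it vanishes on all of $H$. Letting $R\to0$ shows that $\nu$ is a multiple of $\cH^d|_H$.

The Marstrand--Mattila criterion \cite[Theorem 16.7]{mattila} states that a measure is $d$-rectifiable if, at almost every point, its lower and upper $d$-densities are positive and finite and every such limit $\nu$ is a multiple of $\cH^d$ on a $d$-dimensional subspace. This completes the proof. \qed

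\section{Proof of Theorem \ref{thm:adapt}}\label{app:adapt}

Condition on $I_0$. By \eqref{eq:rhat} we may assume $cr_n\le\hat r\le Cr_n$. Every estimator in the algorithm then has $s=n^{d/(d+2)+o(1)}$ and $K\le\log n$. By Lemma \ref{lem:weights}, uniformly in $x,a,j$,
\begin{equation}\label{eq:orders}
\delta=r_n^2n^{o(1)},\qquad\eta\le r_nn^{o(1)},\qquad\|b^j_{s_a}(x)\|\le Cr_n(\log n)^{1+1/d}.
\end{equation}
The bias of the pilot is at most $Cr_ne^{-\sqrt{\log n}/d}$. Let $Q_{a,j}=\int\|b_{s_a}^j\|^2d\mu$.

\paragraph{Step 1: the squared bias is estimated accurately.} We claim that, with probability tending to one,
\begin{equation}\label{eq:Q}
\max_{a,j\le\log n}|\hat Q_{a,j}-Q_{a,j}|\le r_n^2/\log^3n .
\end{equation}
By independence of the folds, $\E\hat Q_{a,j}=\int\|\E\Delta_1(x)\|^2\mu(dx)$. Theorem \ref{thm:linear} gives $\E\Delta_1(x)=b^j_{s_a}(x)+O(r_ne^{-\sqrt{\log n}/d})$. With \eqref{eq:orders}, this yields $|\E\hat Q_{a,j}-Q_{a,j}|=o(r_n^2/\log^3n)$.

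For the variance it suffices to treat one coordinate, so take $p=1$. Let $V_0=\sup_x\E\Delta_1(x)^2\le r_n^2n^{o(1)}$. Two distinct summands of $\hat Q_{a,j}$ have covariance
\[
\iint\Big\{\big(\E[\Delta_1(x)\Delta_1(x')]\big)^2-\big(\E\Delta_1(x)\,\E\Delta_1(x')\big)^2\Big\}\,\mu(dx)\mu(dx').
\]
Therefore
\[
\Var\hat Q_{a,j}\le\frac{V_0^2}N+2V_0\iint|\Cov(\Delta_1(x),\Delta_1(x'))|\,\mu(dx)\mu(dx').
\]
For each of the two estimators in $\Delta_1$, the linear terms at $x$ and $x'$ have covariance at most $C\,\E\sum\alpha_i(x)\alpha_i(x')$ in absolute value. This sum is at most $\delta$, and the triangle inequality gives
\[
\|x-x'\|\sum_i\alpha_i(x)\alpha_i(x')\le\delta\sum_i\big(\alpha_i(x)\|X_i-x\|+\alpha_i(x')\|X_i-x'\|\big).
\]
The remainders in Theorem \ref{thm:linear} add at most $r_n^{5/2}n^{o(1)}$, by Cauchy--Schwarz. Hence
\[
|\Cov(\Delta_1(x),\Delta_1(x'))|\le r_n^2n^{o(1)}\big(\min\{1,r_n/\|x-x'\|\}+r_n^{1/2}\big).
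\]
Splitting at $\|x-x'\|=r_n^{1/2}$, the minimum integrates to at most $r_n^{1/2}+C_0r_n^{d/2}$. So $\Var\hat Q_{a,j}\le r_n^4n^{-c'}$ for some $c'>0$ and all large $n$. Chebyshev's inequality and a union bound prove \eqref{eq:Q}.

\paragraph{Step 2: every fixed level is accepted.} Fix $a$ and an integer $K$. Choose $j$ with $K_j=K$ such that $\|w_j-v\|\le1/(2K^2)$ outside a set of mass $K^{-2-2/d}$. Lemma \ref{lem:stretch} applies off this set, and $s^{1/d}\|b^j_s\|\le CK$ everywhere. The reverse Fatou lemma gives
\[
\limsup_{s\to\infty}s^{2/d}\int\|b_s^j\|^2d\mu\le CK^{-2/d},
\]
with $C$ independent of $K$. Since $s_a^{-2/d}\le Ca^{2/d}\hat r^2$, a large enough $K$ gives $Q_{a,j}\le\hat r^2/(2a^2)$ for all large $n$. On the event \eqref{eq:Q}, the pair $(a,j)$ is then accepted for large $n$. Thus $\hat a\to\infty$ in probability.

\paragraph{Step 3: normality.} On the event \eqref{eq:Q}, every accepted pair has $Q_{a,j}\le2\hat r^2/a^2$ for large $n$, because $a\le\log n$. The final estimator has $\delta\asymp\hat r^2/\hat a$. Apply Theorem \ref{thm:be} conditionally on $I_0,\dots,I_5$ and integrate over $x$. With probability tending to one, the integrated conditional Kolmogorov distance is at most
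\[
C(Q_{\hat a,\hat\jmath}/\delta)^{1/2}+r_n^{1/3}n^{o(1)}\le C\hat a^{-1/2}+o(1).
\]
This distance is bounded by one, so its expectation tends to zero. That expectation bounds the integral in Definition \ref{def:an}. Finally, $\sigma_{N,\hat s}(x)\asymp\hat r/\sqrt{\hat a}=o_P(r_n)$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Pure unrectifiability enters only through the following lemma. It says that, arbitrarily close to any $1$-Lipschitz function, there is one that leaves room for perturbations of slope $1/2$.

\begin{lemma}\label{lem:flat}
Let $E$ be compact and purely unrectifiable, and let $f:\R^D\to\R$ be bounded and $1$-Lipschitz. There are $1$-Lipschitz functions $f_j$ with $\inf f\le f_j\le f$ such that $f_j\to f$ uniformly on compact sets, and $\|\nabla f_j\|\le1/2$ almost everywhere on a neighborhood of $E$.
\end{lemma}

\begin{proof}
The weights $\omega_j=1-\frac12 1\{\dist(\cdot,E)\le1/j\}$ are lower semicontinuous and increase to $1-\frac121_E$. Define
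\[
f_j(z)=\inf_\gamma\Big\{f(\gamma(1))+\int_0^1\omega_j(\gamma)\|\gamma'\|\Big\},
\]
over Lipschitz curves with $\gamma(0)=z$. Then $\inf f\le f_j\le f_{j+1}\le f$. Prepending a segment to a curve shows that $f_j$ is $1$-Lipschitz, and locally $1/2$-Lipschitz on $\{\dist(\cdot,E)<1/j\}$.

Fix $z$ and take constant-speed curves $\gamma_j$ within $1/j$ of the infimum. Their lengths are bounded because $\omega_j\ge1/2$. Along a subsequence the speeds converge, and $\gamma_j$ converges uniformly to a curve $\gamma$ whose speed is at most their limit. By Fatou's lemma, for every $i$,
\[
\lim_jf_j(z)\ge f(\gamma(1))+\int_0^1\omega_i(\gamma)\|\gamma'\| .
\]
Since $E$ is purely unrectifiable, the area formula gives $\int1_E(\gamma)\|\gamma'\|=0$. As $i\to\infty$, the right side therefore tends to $f(\gamma(1))+\mathrm{length}(\gamma)\ge f(z)$. So $f_j\to f$ pointwise, and equicontinuity makes the convergence locally uniform.
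\end{proof}

We also need a bound on likelihood ratios. For $f\in\cL$ and a bounded, possibly complex, function $g$, define $P_{f+g}$ by its density
\[
\prod_{i=1}^n\Big(1+\frac{g(X_i)Y_i}{1+f(X_i)Y_i}\Big)
\]
with respect to $P_f$. This agrees with the earlier definition when $f+g\in\cL$. Each factor has mean one and absolute second moment $1+\int|g|^2/(1-f^2)\,d\mu$. So for every event $S$,
\begin{equation}\label{eq:lr}
|P_{f+g}(S)-P_f(S)|\le\Big(\exp\Big(\tfrac43n\int|g|^2d\mu\Big)-1\Big)^{1/2}.
\end{equation}

\subsection{Proof of part (i)}
By inner regularity, choose a compact purely unrectifiable $E$ with $\mu(E)>0$, and a constant $C_0$ such that $\mu(B(z,t))\le C_0t^d$ for all $z\in E$ and $t>0$. Put $m_0=2^{-D}\mu(E)$. Suppose that an estimator has both properties for every $f\in\cL$.

\paragraph{Step 1: local uniformity.} For each integer $A\ge1$, Step 4 specifies a number $\varepsilon_A>0$ that depends only on $A,C_0,m_0,d,D$. Let $\cL_{A,n_0}$ be the set of $f\in\cL$ such that, for all $n\ge n_0$,
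\begin{align}
\mb_n(f)&\le\varepsilon_A,\label{eq:c1}\\
\int P_f\big[|\hat\theta_n(x)-f(x)|>Ar_n/3\big]\,\mu(dx)&\le m_0/16.\label{eq:c2}
\end{align}
For fixed $n$, both left sides are lower semicontinuous in $f$ for the uniform norm, by \eqref{eq:lr} and Fatou's lemma. So the sets $\cL_{A,n_0}$ are closed, and they cover the complete space $\cL$. By Baire's theorem, one of them contains a non-empty relatively open set $\mathcal O$. Fix this $A$.

Take a member of $\mathcal O$, extend it to $\R^D$ with the same bounds, multiply it by a constant slightly below one, and apply Lemma \ref{lem:flat}. This gives $f_0\in\mathcal O$ with $\sup|f_0|<1/2$ and $\|\nabla f_0\|\le1/2$ near $E$. After adding a small constant to $f_0$, we may also assume that
\begin{equation}\label{eq:noatom}
\int P_f[\hat\theta_n(x)=f_0(x)+Ar_n]\,\mu(dx)=0\qquad\text{for all $n$ and all }f\in\cL .
\end{equation}
Indeed, for fixed $n$ the laws $P_f$ are mutually absolutely continuous, so only countably many constants are excluded.

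\paragraph{Step 2: random perturbations.} Take $n$ large and write $h=Ar_n$. Tile $\R^D$ by half-open cubes of side $10h$, and divide them into $2^D$ classes by the parities of their indices. Choose a class that carries the most mass of $E$, and call its cubes that meet $E$ \emph{active}. Active cubes are at least $10h$ apart, and together they carry a mass $m_1\ge m_0$ of $E$.

Divide each active cube into $q^D$ congruent cells, with $q$ chosen below. For a cell $S$, define a bump, a spike, and an interpolation between them:
\[
\phi_S=\big(h-\tfrac14\dist(\cdot,S)\big)_+,\qquad\chi_S=\big(h-q\dist(\cdot,S)\big)_+,\qquad g_{S,u}=(1-u)\phi_S+u\chi_S .
\]
For every $u$, we have $g_{S,u}=h$ on $S$. For $0\le u\le u_0:=1/(4q)$, the function $g_{S,u}$ is $1/2$-Lipschitz. If $S$ meets $E$, then $nr_n^{d+2}=1$ gives
\begin{equation}\label{eq:norms}
n\int\phi_S^2\,d\mu\le C_0A^{d+2}(10\sqrt D+4)^d,\qquad n\int\chi_S^2\,d\mu\le C_0A^{d+2}\Big(\frac{10\sqrt D+1}q\Big)^d .
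\end{equation}
Choose $q$, depending only on $A,C_0,d,D$, so that the second bound makes the right side of \eqref{eq:lr} at most $1/8$.

Build a random function by perturbing $f_0$ independently at each active cube. With probability $1/2$, add nothing. Otherwise add $g_{S,u}$, with $S$ uniform among the cells of the cube and $u$ uniform on $[0,u_0]$. The perturbations have disjoint supports, within distance $O(h)$ of $E$, and height at most $h$. For large $n$, every resulting function is therefore $1$-Lipschitz and lies in $\mathcal O$.

For a cell $S$ with $\mu(S\cap E)>0$, let $\pi_S(g)$ be the probability that $\hat\theta_n(x)<f_0(x)+h$ in the following experiment. The target is drawn from $\mu(\cdot\mid S\cap E)$, the perturbation at the cube containing $S$ is $g$, and the other cubes are perturbed at random. Define
\[
G(u)=\frac1{m_1}\sum_S\mu(S\cap E)\,\pi_S(g_{S,u})-\frac12 .
\]
This is a polynomial in $u$. For complex $|u|\le2$ we have $|g_{S,u}|\le5\phi_S$. So \eqref{eq:lr} and \eqref{eq:norms} give $|G(u)|\le C_A$ there, where $C_A$ depends only on $A,C_0,d,D$.

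\paragraph{Step 3: $G$ is small near zero and large at one.} When the perturbation is $g_{S,u}$, the regression function equals $f_0+h$ on $S$. By \eqref{eq:noatom}, the integrand of $\mb_n$ then equals $|P_f[\hat\theta_n(x)<f_0(x)+h]-1/2|$ almost everywhere on $S$. Averaging \eqref{eq:c1} over the random function gives
\begin{equation}\label{eq:small}
\frac{m_0}{2q^Du_0}\int_0^{u_0}|G(u)|\,du\le\varepsilon_A .
\end{equation}
When a cube is not perturbed, the regression function equals $f_0$ on it. Averaging \eqref{eq:c2} gives
\[
\frac12\sum_S\mu(S\cap E)\,(1-\pi_S(0))\le\frac{m_1}{16}.
\]
So the weighted mean of $\pi_S(0)$ is at least $7/8$. Our choice of $q$ gives $|\pi_S(\chi_S)-\pi_S(0)|\le1/8$. Hence $G(1)\ge1/4$.

\paragraph{Step 4: analytic continuation.} Let $c_A$ be the infimum of $\int_0^{u_0}|F|$ over holomorphic functions $F$ on $\{|u|<2\}$ with $|F|\le C_A$ and $|F(1)|\ge1/4$. By Montel's theorem the infimum is attained, and by the identity theorem it is positive. Define
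\[
\varepsilon_A=\frac{m_0c_A}{4q^Du_0}.
\]
This number does not depend on $n$, $\mathcal O$ or $f_0$, as Step 1 required. Since $G$ belongs to the class defining $c_A$, inequality \eqref{eq:small} gives $2\varepsilon_A\le\varepsilon_A$, a contradiction. \qed

\subsection{Proof of part (ii)}
Choose $E$, $C_0$ and $m_0$ as before, without requiring $E$ to be purely unrectifiable. Suppose such an estimator exists. Apply Baire's theorem to condition \eqref{eq:c2} alone, with $r_n'$ in place of $r_n$. The resulting open set contains a function $f_0$ with $\sup|f_0|<1/2$ that is $(1-\kappa)$-Lipschitz for some $\kappa>0$.

Put $h=Ar_n'$ and select active cubes as before, now with side $3h/\kappa$. Independently for each active cube $S$, add $\phi_S=(h-\kappa\dist(\cdot,S))_+$ with probability $1/2$. For large $n$, all these functions lie in the open set. Define $\pi_S$ as before, for the event $\hat\theta_n(x)<f_0(x)+h/2$. Averaging \eqref{eq:c2} shows that the weighted mean of $\pi_S(0)$ is at least $7/8$, while that of $\pi_S(\phi_S)$ is at most $1/8$. But $n\int\phi_S^2\,d\mu=O(n(r_n')^{d+2})\to0$ uniformly in $S$, which contradicts \eqref{eq:lr}. \qed

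\end{document}
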